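\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.875in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Data Shapley to Exponential Precision from Black-Box Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data Shapley values are computed in two ways. Model-agnostic estimators retrain the learner on sampled subsets, at a
cost that grows as a power of $1/\eps$ for error $\eps$. Algorithms whose cost is polynomial in $\log(1/\eps)$ have
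been derived by hand, one model at a time, mostly for nearest neighbors. We show that the second kind of guarantee
needs no knowledge of the model. A single randomized algorithm computes all $N$ values in time polynomial in $N$ and
$\log(1/\eps)$ for every learner of low \emph{merge rank}, under a mild continuity condition. The merge rank is the
approximate rank of the matrix that lists the utility of pooling two training sets. The algorithm only retrains with
sample weights and reads the utility to polynomially many bits. It also predicts the utility of every one of the
$2^N$ subsets within $\eps$. The class contains kernel regression with any analytic loss and, for a fixed number of
features, ridge and logistic regression. With duplicated points in place of weights, the algorithm is deterministic
and quasi-polynomial, and it also covers weighted $K$-nearest-neighbor models. We prove that the form of retraining
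decides the complexity. On one and the same class of learners, error $4^{-N}$ takes $\Theta(2^N)$ retrainings on
subsets, $N^{\Theta(\log N)}$ on multisets, and $N^{O(1)}$ with sample weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Data Shapley value of a training point averages the effect of adding the point to a subset of the other
training points \citep{shapley1953,ghorbani2019,jia2019towards}. It is defined for every learner, but the definition
refers to $2^N$ trained models. Work on computing it has split into two lines.

\textbf{Model-agnostic estimators.} The first line treats the learner as a black box and retrains it on random
subsets \citep{castro2009,ghorbani2019,lundberg2017,musco2025}. These estimators apply to any model. Their error
falls only as a power of the number of retrainings, so each further digit multiplies the cost.

\textbf{Model-specific algorithms.} The second line uses the formula of one model. \citet{jia2019knn} solved the
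unweighted $K$-nearest-neighbor (KNN) model, and \citet{wang2024} the weighted hard-label classifier.
\citet{lyu2026} solved weighted regression with the squared loss. For real weights their cost is polylogarithmic in
$1/\eps$, because an integral for the normalization term turns the utility into a short sum of products. Their
experiments also show how far apart the two lines are: at equal running time, sampling ranks the points worse and
worse as $N$ grows. Each of these algorithms, however, took a new derivation. Is the gain due to knowing the model,
or to a property of the model that an algorithm could exploit unaided?

\begin{table}[t]
\caption{Computing all $N$ Data Shapley values within $\eps$: earlier results (top) and this paper (bottom). A
retraining counts as one step. Regular utilities (Definition~\ref{def:regular}) are taken with $\kappa=\poly(N)$ and
constant $C$. The lower bound for multisets is for $\eps\le N^{-\log_2N}/3$.}
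\label{tab:landscape}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Utility & Access to the learner & Cost & Source\\
\midrule
Unweighted KNN & its formula & $O(N\log N)$ & Jia et al.\\
Weighted KNN, squared loss & its formula & $\tilde O(NK)\cdot\poly\log(1/\eps)$ & Lyu and Peng\\
Any bounded utility & retraining on subsets & $\tilde O(N/\eps^2)$ & permutation sampling\\
\midrule
Regular & retraining with weights & $\poly(N,\log(1/\eps))$ & Theorem~\ref{thm:main}\\
Regular, or KNN (Section~\ref{sec:models}) & retraining on multisets & $N^{O(\log N+\log\log(1/\eps))}$ &
Theorem~\ref{thm:dup}\\
Regular & retraining on multisets & at least $N^{\Omega(\log N)}$ & Theorem~\ref{thm:lower}\\
Regular & retraining on subsets & at least $\Omega\bigl(\min\{2^N,\frac{1}{\eps\log(1/\eps)}\}\bigr)$ &
Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{This paper.} We show that a property of the model is enough. Form the matrix whose entry $(a,b)$ is the
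utility of training on the data sets $a$ and $b$ together, and call its approximate rank the \emph{merge rank}. The
formula of \citet{lyu2026} is a proof that this rank is small. Our algorithm needs only that it is small. It is not
given the factorization, the model or the data. The main step is a concentration principle
(Section~\ref{sec:idea}): a function of low merge rank cannot be large on some subset and yet tiny on all training
sets that put their weight on a few points. Such training sets are few, so they can certify a statement about all
$2^N$ subsets. Table~\ref{tab:landscape} summarizes the results.

\textbf{Deterministic values from duplicated points (Section~\ref{sec:dup}).} If a training set may repeat points,
the tests can be listed in advance. This gives a deterministic algorithm in quasi-polynomial time.

\textbf{Polynomial time with sample weights (Section~\ref{sec:weights}).} If the learner accepts real sample weights,
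a constant number of heavy points per test suffices. Our main result, Theorem~\ref{thm:main}, computes all values in
time polynomial in $N$ and $\log(1/\eps)$. To our knowledge, this is the first model-agnostic guarantee of its kind
for games that need not have bounded interaction order.

\textbf{Learners of low merge rank (Section~\ref{sec:models}).} We bound the merge rank of analytic functions of a
few sums, of regularized convex learners with a fixed number of parameters, and of KNN models. The bounds need not be
constructive. This has consequences even when the model is known: for least squares with a fixed number of features,
we obtain a running time polynomial in the bit length of the data and in $\log(1/\eps)$, whatever the condition number.

\textbf{Limits of black-box computation (Section~\ref{sec:lower}).} The Shapley value depends on subsets only. Even
so, no algorithm that trains only on subsets can reach our guarantee. With duplicates, quasi-polynomial cost is
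necessary. So is, for polynomial cost, reading the utility to $\Omega(N)$ bits.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Data Shapley.} The training points are numbered $1,\dots,N$, with $N\ge4$. A game $v$ assigns to each
$S\subseteq[N]$ the validation score of the model trained on $S$. The value of point $i$ is
\begin{equation}
\phi_i=\sum_{S\subseteq[N]\setminus\{i\}}c_N(|S|)\,\bigl[v(S\cup\{i\})-v(S)\bigr],\qquad
c_N(s)=\frac1N\binom{N-1}{s}^{-1}.
\label{eq:shapley}
\end{equation}
The coefficients in this sum add up to one. If two games differ by at most $\eps/2$ on every subset, their values
therefore differ by at most $\eps$. Throughout, $0<\eps<1$.

\textbf{Sample weights.} For $w\in\R_{\ge0}^N$, the \emph{utility} $V(w)$ is the score of the model trained with
weight $w_i$ on point $i$, so that $v(S)=V(\one_S)$. For a learner that minimizes a sum of losses, $w_i$ multiplies
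the loss of point $i$. An integer vector $w$ is a \emph{multiset}, with $w_i$ copies of point $i$ and size
$\sum_iw_i$. A learner that has no sample weights still defines $V$ on multisets.

\textbf{Black-box access.} A \emph{query of precision $L$} names a rational vector $w$ and receives an integer
multiple of $2^{-L}$ within $2^{-L}$ of $V(w)$. The rounding may be adversarial. A query stands for one retraining.
Running times count bit operations, including those for writing queries and reading answers, but not the work of the
learner.

\section{Sparse Training Sets Expose Every Error}
\label{sec:idea}

What do the tractable models share, and how can it be used from outside?

\begin{definition}[Merge rank]
\label{def:rank}
For a set $X$ of weight vectors, $\rk_\delta(V,X)$ is the least $r$ for which there are maps $\alpha,\beta:X\to\R^r$
with
\[
\bigl|V(a+b)-\langle\alpha(a),\beta(b)\rangle\bigr|\le\delta\qquad\text{for all }a,b\in X.
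\]
\end{definition}

The maps need not be bounded, continuous or computable. We use two choices of $X$: the set $\cM$ of multisets of size
at most $N$, and the larger set $X_L=\bigl(\{0\}\cup[2^{-L},2N]\bigr)^N$.

\textbf{An example.} A weighted average with the squared loss has $V(w)=-R(w)^2/A(w)^2$, where $R$ and $A$ are linear
in $w$. \citet{lyu2026} approximate $1/A^2$ by a sum of polylogarithmically many exponentials $e^{-tA}$. Each term
$(R(a)+R(b))^2e^{-tA(a)}e^{-tA(b)}$ has rank at most three. The merge rank is thus polylogarithmic in $1/\delta$.

\textbf{Finding linear relations.} Fix a weight $\eta\in[0,1)$ that stands for an absent point, and let
$E=\{\eta,1\}$. Split a weight vector as $(x,y)$, where the \emph{prefix} $x$ covers the first $i$ points. If the
merge rank is $r$, the $2^i$ functions $V(x,\cdot)$ with $x\in E^i$ lie near a space of dimension $r$, so a few of them
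represent the rest. To find the representation, we must be able to check a proposed linear relation. Its error is a
\emph{combination at level $i$}, by which we mean a function
\[
f(y)=\sum_{x\in E^i}\nu_x\,V(x,y)\qquad\text{with }\sum_x|\nu_x|\le1.
\]
Checking $f$ on random subsets misses an error that sits on a small fraction of them, and this limits the accuracy to
the inverse of the number of checks. But $f$ has low merge rank as well:
\begin{equation}
\Bigl|f(a+b)-\Bigl\langle\sum_x\nu_x\,\alpha(x,a),\ \beta(0,b)\Bigr\rangle\Bigr|\le\delta
\quad\text{whenever }(0,b)\text{ and all }(x,a)\text{ lie in }X.
\label{eq:inherit}
\end{equation}

\textbf{A peak cannot be isolated.} Take a point $y$ and shifts $u_0,\dots,u_r$. The matrix $f(y+u_j-u_k)$ has $f(y)$
all along its diagonal, and by~\eqref{eq:inherit} it is nearly singular. The next lemma draws the consequence.

\begin{lemma}
\label{lem:diag}
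Let $F$ be a square matrix of order $r+1\ge2$ whose diagonal entries all equal $\mu$, and let it be entrywise within
$\delta$ of a matrix of rank at most $r$. Let $\lambda_0,\dots,\lambda_r>0$ satisfy $\lambda_j/\lambda_k\le\Gamma$ for
all $j,k$. If
\[
|F_{jk}|\le\frac{\lambda_j}{\lambda_k}\cdot\frac{|\mu|}{2r}\qquad\text{for all }j\ne k,
\]
then $|\mu|\le4r\Gamma\delta$.
\end{lemma}

In words, unless $f(y)$ is negligible, $f$ cannot drop steeply at all the points $y+u_j-u_k$, even after it is tilted
by an exponential factor.

\textbf{Pushing the peak to the boundary.} Multiply $|f|$ by a strongly log-convex factor, and maximize the product
over training sets of a fixed total weight. Around the maximizer, $f$ does drop steeply up to a tilt. By
Lemma~\ref{lem:diag}, there can be no room for $r+1$ well-separated shifts there. Hence nearly all weights of the
maximizer are at their lower limit. The argument uses the points $y+u_j-u_k$, which need not be subsets even when $y$
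is. This is why we must train on more than subsets.

\section{Deterministic Values from Duplicated Points}
\label{sec:dup}

We proceed in two steps. Section~\ref{sec:tests} reduces the problem to finding good tests, and
Section~\ref{sec:few} supplies them.

\subsection{From Tests to Values}
\label{sec:tests}

Call a set $Y_i$ of weight vectors for the last $N-i$ points \emph{$(\delta,\gamma)$-faithful} if every combination
$f$ at level $i$ with $|f|\le\delta$ on $Y_i$ has $|f|\le\gamma$ on all of $E^{N-i}$. We always take $\gamma\ge\delta$,
and $Y_N$ consists of the empty vector.

\textbf{The algorithm.} We are given sets $Y_1,\dots,Y_N$ of at most $m$ tests each, and $\delta=2^{-L}$. Let $R_0$
consist of the empty prefix. For $i=1,\dots,N$ do the following.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item For each prefix $z\in R_{i-1}\times E$, query $V(z,y)$ with precision $L$ for all $y\in Y_i$. Call the row of
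answers $q(z)$.
\item Choose a set $R_i\subseteq R_{i-1}\times E$ of at most $m$ prefixes such that each row is a linear combination
$q(z)=\sum_{z'\in R_i}c_{z,z'}\,q(z')$ with $|c_{z,z'}|\le2$. This is a barycentric spanner \citep{awerbuch2004}.
\item For $t\in E$, let $M_i(t)$ be the matrix with the entries $c_{(z,t),z'}$ for $z\in R_{i-1}$ and $z'\in R_i$.
\end{enumerate}
The output is the surrogate
\begin{equation}
\hat V(x)=M_1(x_1)\,M_2(x_2)\cdots M_N(x_N)\,\bar q\qquad(x\in E^N),
\label{eq:surrogate}
\end{equation}
where $\bar q$ lists the answers $q(z)$ for $z\in R_N$. If some $R_i$ is empty, then $\hat V=0$.

\begin{proposition}
\label{prop:learn}
Suppose that every $Y_i$ is $(\delta,\gamma)$-faithful and that $|V|\le2^\kappa$ at the queried points. Then
$|\hat V-V|\le(6m)^N\gamma$ on all of $E^N$. The algorithm makes at most $2Nm^2$ queries. It computes $\hat V$ and the
exact Shapley values of $\hat V$ in time polynomial in $N$, $m$, $\kappa$, $L$ and the length of a query.
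\end{proposition}

The factor $(6m)^N$ is affordable, because it costs only $N\log_2(6m)$ bits of precision.

\subsection{Tests with Few Distinct Points}
\label{sec:few}

\begin{lemma}
\label{lem:multi}
Let $\eta=0$ and $\rk_\delta(V,\cM)\le r$. Let $Y_i$ consist of the multisets of the last $N-i$ points that have size
at most $N-i$ and at most $2\log_2r+1$ distinct points. Then $Y_i$ is $(\delta,\gamma)$-faithful with
$\gamma=4r\,(2r)^{N^2+2N}\delta$.
\end{lemma}

From here on, $C\ge1$ and $\kappa\ge\max(N,C)$ are integers known to the algorithm, and
\[
P=\kappa+\lceil\log_2(1/\eps)\rceil+P_0,
\]
where the integer $P_0\ge3$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:dup}
Suppose that $|V|\le2^\kappa$ on $\cM$ and that $\rk_{2^{-L}}(V,\cM)\le(\kappa L)^C$ for every integer $L\ge1$. A
deterministic algorithm that queries only multisets of size at most $N$ computes all $N$ values within $\eps$ in time
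$N^{O(C\log P)}$.
\end{theorem}

\section{Sample Weights}
\label{sec:weights}

Can the logarithm in the exponent be removed? With real weights it can, provided that a tiny weight acts like a weight
of zero.

\begin{definition}
\label{def:regular}
A utility $V$ is \emph{$(\kappa,C)$-regular} if
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(R1)] $\rk_{2^{-L}}(V,X_L)\le(\kappa L)^C$ for every integer $L\ge1$, and
\item[(R2)] $|V|\le2^\kappa$ on $[0,4N]^N$, and $|V(\one_S+\eta\one_{[N]\setminus S})-v(S)|\le2^\kappa\eta$ for every
nonempty $S$ and every $\eta\in(0,1]$.
\end{enumerate}
\end{definition}

Condition (R2) allows an exponentially large Lipschitz constant. It exempts the empty set, on which many learners
return a default prediction. No differentiability is assumed.

\begin{theorem}[Main theorem]
\label{thm:main}
There is a randomized black-box algorithm that, given $N$, $\kappa$, $C$ and $\eps$, runs in time
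\[
\bigl(\kappa+\log(1/\eps)\bigr)^{O(C)}.
\]
For every $(\kappa,C)$-regular utility, with probability at least $1-2^{-P}$, it returns all $N$ Shapley values within
$\eps$. It also returns a game $\hat v$, which can be evaluated in the same time, with $|\hat v(S)-v(S)|\le\eps/2$ for
every $S\subseteq[N]$.
\end{theorem}

In words, each further digit adds only polynomially to the cost. The guarantee on $\hat v$ holds for all subsets at
once, so the same retrainings give the Banzhaf value, every other semivalue, and the effect of deleting any set of
points.

\textbf{The idea.} In Lemma~\ref{lem:multi}, a pair of points offers two shifts, so about $2\log_2r$ points exhaust
the rank. A point with a real weight offers $P$ shifts. Separating such fine shifts costs $\poly(P)$ bits of precision,
but by (R1) this raises the rank only to $P^{O(C)}$. Now $O(C)$ points exhaust it.

\textbf{Parameters.} We set
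\begin{equation}
\begin{gathered}
\eta=2^{-P},\qquad L=P^{11},\qquad\delta=2^{-L},\qquad r=P^{12C},\qquad s=12C+1,\\
\tau=\frac{\eta}{4P^3},\qquad\Lambda=192P^6\ln(2r),\qquad p=\frac{1}{110\,r^2P^{4s}}.
\end{gathered}
\label{eq:params}
\end{equation}
By (R1), $\rk_\delta(V,X_L)\le r$. A \emph{grid point} is a vector whose coordinates are multiples of $\tau$ in
$[\eta,N]$. It is \emph{sparse} if at most $s$ of its coordinates reach $\eta(1+1/P)$. In the next two lemmas $V$ is
$(\kappa,C)$-regular, $f$ is a combination at a level $i<N$, and $n=N-i$.

\begin{lemma}[Concentration]
\label{lem:sparse}
For every $x\in E^n$ there is a grid point $y$ with $|f(x)|\le\eta^{-N\Lambda}|f(y)|$ such that $y$ is sparse or
$|f(y)|\le4re^\Lambda\delta$.
\end{lemma}

\textbf{Random tests.} The sparse grid points are still too many to list, so we round them and add noise. Let
$\sigma(t)$ be the largest integer power of two that is at most $t$. The \emph{anchor} of $t\in[\eta,N]$ is $t$ rounded
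down to a multiple of $\sigma(t)/P$. A \emph{random test} is the vector $a+u-u'$, drawn as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw $a$ uniformly from the vectors of $n$ anchors of which at most $s$ differ from $\eta$.
\item Independently for each $j$, draw $u_j$ uniformly from the multiples of $\tau$ in
$[0,(\frac14+\frac1P)\sigma(a_j))$, and independently draw $u'_j$ uniformly from those in $[0,\frac14\sigma(a_j))$.
\end{enumerate}
All weights of a test lie in $[3\eta/4,2N]$, and all but $s$ of them are below $2\eta$.

\begin{lemma}
\label{lem:hit}
If $y$ is a sparse grid point with $|f(y)|>4r\delta$, then a random test $z$ has $|f(z)|>|f(y)|/(2r)$ with probability
at least $p$.
\end{lemma}

The algorithm of Theorem~\ref{thm:main} is that of Section~\ref{sec:tests} with $P^{O(C)}$ random tests per level.
The combinations lie near a space of dimension $r$, so one such sample serves all of them (Appendix~\ref{app:weights}).

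\section{Learners of Low Merge Rank}
\label{sec:models}

To apply the theorems, it remains to show that a factorization exists. We do so for three families.

\textbf{Functions of a few sums.} Many learners see the data only through a few weighted sums. For them it is enough
that small \emph{relative} complex changes of the weights do no harm.

\begin{proposition}
\label{prop:sums}
Let $V(w)=G(\sum_iw_ix_i)$ with $x_1,\dots,x_N\in\R^k$, and let $1/\kappa\le\rho<1$. Suppose that for every
$w\in[0,4N]^N$ the function $\xi\mapsto V\bigl(w_1(1+\xi_1),\dots,w_N(1+\xi_N)\bigr)$ extends holomorphically to the
polydisc $\|\xi\|_\infty\le\rho$, with modulus at most $2^\kappa$. Then $\rk_{2^{-L}}(V,X_L)\le(\kappa L)^{O(k)}$.
\end{proposition}

\textbf{Convex learners.} Logistic regression is not of this form. Its utility is, however, close to a short sum of
such functions, one for each point of a grid in parameter space.

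\begin{proposition}
\label{prop:convex}
Fix $d$. Let $V(w)=g(\theta(w))$, where $\theta(w)$ minimizes
$\frac\lambda2\|\theta\|^2+\sum_iw_i\ell_i(\theta)$ over $\R^d$ and the $\ell_i$ are convex. Let $B\ge N$,
$1/B\le\lambda\le B$ and $|g(0)|\le B$. Suppose that $g$ and all $\ell_i$ extend holomorphically to
$\{\|\operatorname{Im}\theta\|<1/B\}$, with gradients of norm at most $B$ there. Then $V$ is
$(B^{O(1)},O(1))$-regular, with constants that depend only on $d$.
\end{proposition}

\begin{corollary}
\label{cor:models}
Fix $d$ and let $B\ge1$. For each of the following learners, the algorithm of Theorem~\ref{thm:main} computes all
values within $\eps$ in time $\poly(N,B,\log(1/\eps))$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Kernel regression in any feature dimension: $V(w)=-\ell\bigl(\sum_iw_ik_iy_i/\sum_iw_ik_i\bigr)$, with kernel
weights $k_i\in[2^{-B},1]$, with targets and default prediction in $[-1,1]$, and with a loss $\ell$ that is
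holomorphic and bounded by $2^B$ within distance $1/B$ of $[-1,1]$.
\item Ridge regression with $d$ features, scored by mean squared validation error, with all features and targets in
$[-2^B,2^B]$ and $2^{-B}\le\lambda\le2^B$.
\item Logistic regression with $d$ features, scored by mean validation log-loss, with feature vectors of norm at most
$B$ and $1/B\le\lambda\le B$.
\end{enumerate}
\end{corollary}

The merge rank is subadditive, so one may also average polynomially many such utilities, for example over validation
points. In item~2 the penalty may be exponentially small. It follows that for minimum-norm least squares with $d$
features and integer data of $B$ bits, all values are computed within $\eps$ in randomized time
$\poly(N,B,\log(1/\eps))$, training included (Appendix~\ref{app:models}).

\textbf{Nearest neighbors.} KNN is defined on multisets by counting each copy as a neighbor. Selecting the neighbors
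raises the merge rank only polynomially.

\begin{proposition}
\label{prop:knn}
Fix an order of the points, a number $1\le K\le N$ and a utility $U$ on multisets. Let $V(w)$ be $U$ of the first $K$
copies in $w$, or of all copies if there are fewer. Then $\rk_\delta(V,\cM)\le(N+1)(K+1)^2\rk_\delta(U,\cM)$.
\end{proposition}

With $U$ from item~1, Theorem~\ref{thm:dup} covers weighted KNN regression with real weights and any analytic loss. A
two-class vote with integer weights up to $W$ depends on one integer sum, so it has $\rk_0(U,\cM)\le2NW+1$. The theorem
therefore covers the hard-label classifier with polynomially many weight levels as well. The model-specific algorithms
are far faster where they apply, but ours is told neither $K$ nor the order of the points.

\section{Limits of Black-Box Computation}
\label{sec:lower}

Theorem~\ref{thm:main} asks for real weights and for precise answers. Could it do without either? The next theorem
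shows that it could not.

\begin{theorem}
\label{thm:lower}
Consider a randomized algorithm that makes at most $Q$ queries and, for every $(3N,1)$-regular utility, returns all
values within $\eps$ with probability at least $2/3$. Let $t=\lfloor\log_2N\rfloor$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If it queries only subsets, then $Q\ge(2^n-1)/3$ for every $n\le N$ with $n2^n<1/\eps$, even if the answers are
exact.
\item If $\eps\le N^{-t}/3$ and it queries only multisets, of any size and with precision at most $2^N$, then
$Q\ge\frac13\binom Nt=N^{\Omega(\log N)}$.
\item If $\eps\le N^{-t}/3$ and it queries arbitrary weights with precision at most $N/2$, then $Q\ge\frac13\binom Nt$.
\end{enumerate}
\end{theorem}

Take $\eps=4^{-N}$. Together with Theorems~\ref{thm:dup} and~\ref{thm:main} and exhaustive enumeration, this gives
three different complexities for the same class: $\Theta(2^N)$ with subsets, $N^{\Theta(\log N)}$ with multisets, and
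$N^{O(1)}$ with weights.

\textbf{Low tensor rank is not enough.} The surrogate~\eqref{eq:surrogate} is a tensor train. One might hope to assume
only that $V$ is one, which bounds the rank for data sets $a$ and $b$ on disjoint points. The overlap allowed in
Definition~\ref{def:rank} is essential.

\begin{proposition}
\label{prop:tt}
For utilities of the form $V(w)=\prod_ih_i(w_i)$ that satisfy \textup{(R2)} with $\kappa=3N$, computing all values
within $4^{-N}$ with probability $2/3$ takes at least $(2^N-1)/3$ queries, even with arbitrary weights and exact answers.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

For learners of low merge rank, Data Shapley values can be computed to exponential precision by retraining alone,
provided that the retraining is not confined to subsets. This is a result about complexity. Our polynomial has a large
degree, we have made no attempt to lower it, and we report no experiments. The degree grows with the number of
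parameters, so the result says nothing about large networks. We leave open whether the polynomial algorithm can be made
deterministic, and whether its cost can be made near-linear in $N$ for the learners of Corollary~\ref{cor:models}.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Shapley values from structure.} Besides the KNN algorithms of Section~\ref{sec:intro}, there are fast
algorithms for product games with known factors \citep{mohammadi2026} and exact black-box rules for games of bounded
interaction order \citep{uribarri2026}. Closest in aim is the method of \citet{heidari2026}, who fit a tensor network
to a model and compute the Shapley values of the fit. Their error bound assumes that the fit is close on every
coalition. Theorem~\ref{thm:main} constructs such a fit, and Proposition~\ref{prop:tt} shows that low tensor rank alone
does not allow this. \citet{mao2026} train with fractional weights and use Taylor expansions of first and second order,
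which leave an error that further retraining does not remove.

\textbf{Learning functions of low rank.} The algorithm of Section~\ref{sec:tests} follows a known pattern. Selecting
representative prefixes underlies the learning of multiplicity automata \citep{beimel2000} and cross approximation of
tensor trains \citep{oseledets2010}. \citet{liu2025} and \citet{golowich2025} use spanners to learn sequence models of
low rank. The learning guarantees in this line rely on equivalence queries, or bound an average error at a cost
polynomial in $1/\eps$. What we add are the tests, which give a bound on every input at a cost polynomial in
$\log(1/\eps)$.

\textbf{Concentration on small supports.} For exact rank, it is known that a nonzero function with commuting structure
has a witness of logarithmic support. This is rank concentration in identity testing \citep{agrawal2013,forbes2014},
and it underlies the sampling sets of the multivariate Prony method \citep{sauer2018}. Lemma~\ref{lem:multi} is a
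version that tolerates error, with a loss whose logarithm grows only as $\log r$ in the rank. That is needed here,
because $r$ exceeds $\log(1/\delta)$ in our applications. We know of no earlier form of Lemma~\ref{lem:sparse}.
Lemma~\ref{lem:hit} is in the spirit of bounds on the peaks of Fourier-sparse signals \citep{chen2016}.

\textbf{Tools for the rank bounds.} The integral in the proof of Proposition~\ref{prop:convex} is a smoothed form of
the Kac--Rice formula, which is used for the density of M-estimators \citep{almudevar2000}. Its kernel is the
sinc function with a Gaussian multiplier \citep{schmeisser2007}.

\section{Proofs for Sections~\ref{sec:idea} and~\ref{sec:dup}}
\label{app:dup}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Let $G$ be the matrix of rank at most $r$. The matrix with entries $G_{jk}\lambda_k/\lambda_j$ is similar to $G$, so it
is singular and therefore not strictly diagonally dominant. For some row $j$,
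\[
|\mu|-\delta\le|G_{jj}|\le\sum_{k\ne j}|G_{jk}|\frac{\lambda_k}{\lambda_j}\le\frac{|\mu|}2+r\Gamma\delta .
\]
Since $r\Gamma\ge1$, this gives $|\mu|\le4r\Gamma\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
\emph{The spanner.} Let the rows at level $i$ have rank $k\le m$. Choose $k$ rows and $k$ columns with a nonzero minor.
While some row has a coefficient of absolute value above $2$ in the chosen basis, exchange it for the corresponding
basis row. By Cramer's rule the minor more than doubles in absolute value. It is a nonzero multiple of $2^{-Lk}$ of
absolute value at most $k!\,2^{(\kappa+1)k}$, so there are polynomially many exchanges. The final coefficients are
rationals of polynomial length with a common denominator.

\emph{The error.} For $z\in R_{i-1}\times E$, the function
\[
f=\frac1{2m+1}\Bigl(V(z,\cdot)-\sum_{z'\in R_i}c_{z,z'}V(z',\cdot)\Bigr)
\]
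is a combination at level $i$. The same combination of the answers vanishes, so $|f|\le\delta$ on $Y_i$. Hence
$|f|\le\gamma$ on $E^{N-i}$. Now fix $x\in E^N$ and put
\[
h_i=M_1(x_1)\cdots M_i(x_i)\,\bigl(V(z,x_{i+1},\dots,x_N)\bigr)_{z\in R_i},\qquad h_0=V(x).
\]
The row vector $M_1(x_1)\cdots M_i(x_i)$ has $\ell_1$ norm at most $(2m)^i$. Therefore
$|h_i-h_{i-1}|\le(2m)^{i-1}(2m+1)\gamma$ and $|\hat V(x)-h_N|\le(2m)^N\delta$. The sum of these bounds is at most
$(N+1)(3m)^N\gamma\le(6m)^N\gamma$.

\emph{The values.} Regard $\hat V$ as a game, with $x_j=1$ for members and $x_j=\eta$ otherwise. Put
$\bar M_j=M_j(\eta)+tM_j(1)$ for a variable $t$. The coefficient of $t^k$ in
\[
\bar M_1\cdots\bar M_{i-1}\,\bigl(M_i(1)-M_i(\eta)\bigr)\,\bar M_{i+1}\cdots\bar M_N\,\bar q
\]
is the sum of the marginal contributions of $i$ to the subsets of size $k$. These coefficients are computed exactly in
polynomial time. They give~\eqref{eq:shapley} and every other semivalue.
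\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Let $f$ be a combination at level $i$ with $|f|\le\delta$ on $Y_i$, and let $x\in\{0,1\}^{N-i}$. Among the multisets of
the same size as $x$, let $y$ maximize
\[
|f(y)|\,(2r)^{\|y\|_2^2}.
\]
Then $|f(x)|\le(2r)^{N^2}|f(y)|$. If $y\in Y_i$, then $|f(y)|\le\delta$ and we are done.

Otherwise $y$ has more than $2\log_2r+1$ distinct points, so its support contains more than $\log_2r$ disjoint pairs.
Choosing one point from each pair gives more than $r$ subsets of the support, all of the same size. Let
$u_0,\dots,u_r$ be the indicator vectors of $r+1$ of them, and let
\[
F_{jk}=f\bigl(u_j+(y-u_k)\bigr).
\]
Both summands are multisets of size at most $N-i$. By~\eqref{eq:inherit} with $X=\cM$, the matrix $F$ is within $\delta$
of rank $r$. For $j\ne k$ put $h=u_j-u_k$. The multiset $y+h$ has the same size as $y$, so maximality gives
\[
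|F_{jk}|\le|f(y)|\,(2r)^{-2\langle y,h\rangle-\|h\|_2^2}\le\frac{\lambda_j}{\lambda_k}\cdot\frac{|f(y)|}{2r},
\qquad\lambda_j=(2r)^{-2\langle y,u_j\rangle}.
\]
As $0\le\langle y,u_j\rangle\le N$, Lemma~\ref{lem:diag} applies with $\Gamma=(2r)^{2N}$. It gives
$|f(y)|\le4r(2r)^{2N}\delta$, and so $|f(x)|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dup}]
Take $\eta=0$, $L=P^4$, $\delta=2^{-L}$ and $r=P^{5C}\ge(\kappa L)^C$, and use the tests of Lemma~\ref{lem:multi}. Their
number per level is at most $m=(N^2+1)^{\lfloor2\log_2r\rfloor+1}=N^{O(C\log P)}$. Since $N,C\le P$,
\[
\log_2\bigl((6m)^N\gamma/\delta\bigr)=O(N^2\log r)=O(P^3\log P).
\]
For large $P_0$ this is at most $L-P$. By Proposition~\ref{prop:learn}, $|\hat V-V|\le2^{-P}\le\eps/2$ on all subsets,
and the running time is $N^{O(C\log P)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:weights}}
\label{app:weights}

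\textbf{Notation.} The parameters are those of~\eqref{eq:params}, and $n\le N\le P$. We fix maps $\alpha,\beta$ into
$\R^r$ for $X_L$ as in Definition~\ref{def:rank}. Both lemmas use the following consequence of~\eqref{eq:inherit}.
\begin{quote}
$(*)$ Let $y$ be a grid point, and let $u_0,\dots,u_r$ be vectors whose coordinates are at most those of $y/4$ in
absolute value. Then the matrix $f(y+u_j-u_k)$ is entrywise within $\delta$ of a matrix of rank at most $r$.
\end{quote}
Indeed, $y+u_j-u_k=(y/2+u_j)+(y/2-u_k)$, and both parts have their coordinates in $[\eta/4,N]\subseteq[2^{-L},2N]$.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The vector $x$ is a grid point. Among the finitely many grid points with the same coordinate sum as $x$, let $y$
maximize
\[
|f(y)|\prod_{j=1}^ny_j^{-\Lambda}.
\]
Then $|f(x)|\le|f(y)|\prod_j(x_j/y_j)^\Lambda\le\eta^{-N\Lambda}|f(y)|$.

\emph{The shifts.} Suppose that $y$ is not sparse. Choose $s+1$ coordinates $j_0,\dots,j_s$ at which $y$ is at least
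$\eta(1+1/P)$, with $y_{j_0}$ the largest of these. In particular $s<P$. With $e_j$ the unit vectors, consider
\[
u=\sum_{l=1}^sk_l\,\frac{\sigma(y_{j_l})}{4P^3}\,(e_{j_l}-e_{j_0}),\qquad k_1,\dots,k_s\in\{0,\dots,P-1\}.
\]
These are $P^s>r$ distinct vectors. Their coordinates are multiples of $\tau$ and sum to zero. Let $h$ be the difference
of two distinct ones, and put $t_j=h_j/y_j$. Since $y_j/2<\sigma(y_j)\le y_j$,
\begin{equation}
|t_{j_l}|\le\frac1{4P^2}\ \ (1\le l\le s),\qquad|t_{j_0}|\le\frac{s}{4P^2}\le\frac1{4P},\qquad
\max_j|t_j|\ge\frac1{8P^3},
\label{eq:shifts}
\end{equation}
and all other $t_j$ vanish. Because $(1+\frac1P)(1-\frac1{4P})\ge1$, no coordinate of $y+h$ is below $\eta$. So $y+h$ is
a grid point with the same sum as $y$.

\emph{The drop.} We use the maximality of $y$, the inequality $\ln(1+t)\le t-t^2/3$ for $|t|\le1/2$,
and~\eqref{eq:shifts}:
\[
|f(y+h)|\le|f(y)|\prod_j(1+t_j)^\Lambda
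\le|f(y)|\exp\Bigl(\Lambda\sum_jt_j-\frac{\Lambda}{192P^6}\Bigr)
=\frac{|f(y)|}{2r}\exp\Bigl(\Lambda\sum_jt_j\Bigr).
\]
For $h=u-u'$ the last factor equals $\lambda_u/\lambda_{u'}$, where $\lambda_u=\exp(\Lambda\sum_ju_j/y_j)$. It is at
most $e^\Lambda$, since $\sum_j|t_j|\le1$. The zero vector is one of the shifts, so~\eqref{eq:shifts} also shows that
every shift is small enough for $(*)$. Lemma~\ref{lem:diag}, applied to any $r+1$ of the shifts, gives
$|f(y)|\le4re^\Lambda\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
\emph{Random shifts of $y$.} Let $U$ be the set of vectors whose $j$-th coordinate is a multiple of $\tau$ in
$[0,\sigma(y_j)/4)$, for every $j$. Draw $u_0,\dots,u_r$ independently and uniformly from $U$. By $(*)$ and
Lemma~\ref{lem:diag} with all $\lambda_j=1$, every outcome has a pair $j\ne k$ with
$|f(y+u_j-u_k)|>|f(y)|/(2r)$. There are $r(r+1)\le2r^2$ ordered pairs, and all have the same distribution. Hence
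\begin{equation}
\Pr\Bigl[\,|f(y+u_0-u_1)|>\frac{|f(y)|}{2r}\Bigr]\ge\frac1{2r^2}.
\label{eq:pair}
\end{equation}

\emph{Comparison with a random test.} The anchor of $t$ has the same $\sigma$ as $t$, and it equals $\eta$ exactly when
$t<\eta(1+1/P)$. There are at most $P(P+\log_2N+1)\le2P^2$ anchors. The vector $a$ of a random test $a+u-u'$ is thus
drawn from at most $(2nP^2)^s\le P^{4s}$ vectors. As $y$ is sparse, one of them is the vector of anchors of $y$.
Condition on this choice.

Each $y_j-a_j$ is a multiple of $\tau$ in $[0,\sigma(y_j)/P)$. So $y-a+U$ is contained in the range of $u$, and it is the
fraction $(1+4/P)^{-n}\ge e^{-4}>1/55$ of that range. Condition also on $u\in y-a+U$. Then $a+u$ is uniform on $y+U$ and
$u'$ is independent and uniform on $U$, so the test has the distribution in~\eqref{eq:pair}. The three probabilities
multiply to at least $p$.
\end{proof}

We use the $\eps$-net theorem in the following form \citep{haussler1987,blumer1989}. Consider a family of events of VC
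dimension at most $D$ in a finite probability space, and let $0<q,\zeta<1$. With probability at least $1-\zeta$, any
number $m\ge\max\{\frac4q\log_2\frac2\zeta,\frac{8D}q\log_2\frac{13}q\}$ of independent samples meets every event of the
family that has probability greater than $q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The tests are faithful.} Fix a level $i<N$. For every possible test $z$, the vector $(0,z)$ lies in $X_L$. For
$c\in\R^r$ consider the event
\[
H_c=\{z:\langle c,\beta(0,z)\rangle>2\delta\}.
\]
These events are preimages of halfspaces of $\R^r$, so their VC dimension is at most $r+1$. Let $Y_i$ consist of $m$
random tests, with $m$ the least integer allowed by the $\eps$-net theorem for $D=r+1$, $q=p/3$ and $\zeta=2^{-P}/N$.
Then $m=P^{O(C)}$. With probability at least $1-2^{-P}$ the conclusion of that theorem holds at all levels, which we
assume from now on.

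Let $f$ be any combination at level $i$ with $|f|\le\delta$ on $Y_i$, and put $c=\sum_x\nu_x\alpha(x,0)$.
By~\eqref{eq:inherit}, $f(z)$ is within $\delta$ of $\langle c,\beta(0,z)\rangle$ for every possible test $z$. So $Y_i$
meets neither $H_c$ nor $H_{-c}$, and a random test has
\[
\Pr\bigl[|f(z)|>3\delta\bigr]\le\Pr[H_c]+\Pr[H_{-c}]<p.
\]
By Lemma~\ref{lem:hit}, every sparse grid point $y$ has $|f(y)|\le6r\delta$. By Lemma~\ref{lem:sparse}, $Y_i$ is
$(\delta,\gamma)$-faithful with
\[
\gamma=6r\,e^\Lambda\,\eta^{-N\Lambda}\,\delta .
\]

\emph{The precision suffices.} Since $N,C\le P$, we have $\Lambda=O(P^7\log P)$ and $\log m=O(P\log P)$. Hence
\[
\log_2\bigl((6m)^N\gamma/\delta\bigr)=O(P^9\log P),
\]
with an absolute constant. For large $P_0$ this is at most $L-P$. Proposition~\ref{prop:learn} gives
$|\hat V-V|\le2^{-P}\le\eps/8$ on $E^N$. The queried weights are multiples of $\tau$ of size at most $2N$, so they have
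$O(P)$ bits, and the running time is $P^{O(C)}$.

\emph{Back to subsets.} For nonempty $S$ let $\hat v(S)=\hat V(\one_S+\eta\one_{[N]\setminus S})$. By (R2),
$|\hat v(S)-v(S)|\le\eps/8+2^\kappa\eta\le\eps/4$. Let $\hat v(\emptyset)$ be the answer to one more query, at $w=0$. The
Shapley values of $\hat v$ are those of $\hat V$ plus $\bigl(\hat V(\eta,\dots,\eta)-\hat v(\emptyset)\bigr)/N$. They are
computed exactly, and they are within $\eps$ of the $\phi_i$.
\end{proof}

\section{Proofs for Section~\ref{sec:models}}
\label{app:models}

We twice use the following consequence of Cauchy's estimate. Let $\Phi$ be holomorphic near the disc
$\{t\zeta:|t|\le2\}$ in $\mathbb{C}^k$ and bounded by $M$ on it. Then its Taylor polynomial $T_D$ of total degree $D$ at
the origin satisfies
\begin{equation}
|\Phi(\zeta)-T_D(\zeta)|\le\sum_{j>D}M2^{-j}=M2^{-D}.
\label{eq:taylor}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sums}]
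\emph{Types.} For $a\in X_L$, choose indices $I$ such that the vectors $a_ix_i$, $i\in I$, form a basis of maximal volume
of the span of $a_1x_1,\dots,a_Nx_N$. Then $|I|\le k$. By Cramer's rule, every $a_jx_j$ has coefficients in $[-1,1]$ in
this basis. Hence
\[
\sum_ja_jx_j=\sum_{i\in I}t_i\,\sigma(a_i)\,x_i\qquad\text{with }|t_i|\le2N.
\]
The \emph{type} of $a$ consists of $I$ and of the numbers $\sigma(a_i)$ and $\lfloor2t_i/\rho\rfloor$ for $i\in I$. There
are at most $\bigl((N+1)(L+N+1)(8N/\rho+2)\bigr)^k$ types. Fix a representative of each.

\emph{Within a type.} Let $a^\circ$ represent the type of $a$, and let $\zeta_i=t_i-t_i^\circ$ for $i\in I$, so that
$\|\zeta\|_\infty<\rho/2$. For every $b\in X_L$,
\[
V(a+b)=\Phi_b(\zeta),\qquad\text{where }\Phi_b(\zeta)=V\Bigl(a^\circ+b+\sum_{i\in I}\zeta_i\,\sigma(a^\circ_i)\,e_i\Bigr),
\]
because the two weight vectors are nonnegative and give the same argument of $G$. Since
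$\sigma(a_i^\circ)\le a_i^\circ+b_i$, the hypothesis at $w=a^\circ+b$ shows that $\Phi_b$ is holomorphic and bounded by
$2^\kappa$ for $\|\zeta\|_\infty\le\rho$. By~\eqref{eq:taylor}, its Taylor polynomial of degree $D=\kappa+L$ is within
$2^{-L}$ of $V(a+b)$. The coefficients depend only on $b$ and the type, and the at most $(D+1)^k$ monomials depend only
on $a$. Let $\beta(b)$ list the coefficients for all types. Let $\alpha(a)$ hold the monomials in the block of its own
type and zeros elsewhere. The dimension is $(\kappa L)^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
In this proof $\poly$ denotes a quantity $B^{O(1)}$, with constants that depend only on $d$. All estimates are uniform
in $w\in[0,4N]^N$. Let
\[
F(\theta)=F_w(\theta)=\lambda\theta+\sum_iw_i\nabla\ell_i(\theta),\qquad\text{so that }\theta(w)=F^{-1}(0).
\]

\emph{Step 1: the inverse of $F$.} On $\R^d$ we have $\nabla F\succeq\lambda I$. So $F$ is a diffeomorphism of $\R^d$
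with positive Jacobian determinant, and $F^{-1}$ is $B$-Lipschitz. As $\|F(0)\|\le4B^3$, the set $F^{-1}([-1,1]^d)$ lies
in $\Theta=[-R,R]^d$ with $R=B(4B^3+d)$. Moreover
$\|\theta(w)-\theta(w')\|\le B\|F_w(\theta(w'))\|\le B^2\|w-w'\|_1$. This gives (R2) with $\kappa=\poly$.

By Cauchy's estimate, the first and second derivatives of $F$ are at most $\poly$ for
$\|\operatorname{Im}\theta\|\le1/(2B)$. Let $J=\nabla F(\theta(w))$, so $\|J^{-1}\|\le B$. The map
$\theta\mapsto\theta-J^{-1}(F(\theta)-u)$ is then $\frac12$-Lipschitz on a complex ball of radius $1/\poly$ around
$\theta(w)$. It maps this ball to itself for all complex $u$ with $\|u\|_\infty\le2\rho$, for some
$\rho=1/\poly\le1$. Its fixed point is holomorphic in $u$ and real for real $u$. Hence $h=g\circ F^{-1}$ extends
holomorphically to a neighborhood of $\|u\|_\infty\le\rho$, with $|h|\le\poly$ and $h(0)=V(w)$.

\emph{Step 2: a kernel that reads off $h(0)$.} For $T\ge1$ let
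\[
k(u)=\frac{\sin(Tu/\rho)}{\pi u}\,e^{-Tu^2/(2\rho^2)}=k_+(u)-k_-(u),\qquad
k_\pm(u)=\frac{e^{\pm\mathrm{i}Tu/\rho-Tu^2/(2\rho^2)}}{2\pi\mathrm{i}u}.
\]
Let $\psi$ be holomorphic near the disc $|u|\le\rho$ and bounded by $M$ on it. Let $\gamma_+$ and $\gamma_-$ be the upper
and the lower semicircle from $-\rho$ to $\rho$. Moving the path to $\gamma_-$ and taking the residue of $\psi k_+$ gives
\[
\int_{-\rho}^{\rho}\psi k=\psi(0)+\int_{\gamma_+}\psi k_+-\int_{\gamma_-}\psi k_-.
\]
At $u=\rho e^{\pm\mathrm{i}\varphi}$ with $0\le\varphi\le\pi$, the numerator of $k_\pm$ has modulus
$\exp\bigl(-T(\frac12+\sin\varphi-\sin^2\varphi)\bigr)\le e^{-T/2}$. So the integral is within $Me^{-T/2}$ of $\psi(0)$.
Also $\int_{-\rho}^\rho|k|\le T$. Put $\mathcal{K}(u)=\prod_{j=1}^dk(u_j)$ and apply this one coordinate at a time. The
integral of $h\mathcal{K}$ over $[-\rho,\rho]^d$ is then within $\poly\cdot T^de^{-T/2}$ of $V(w)$.

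For real $u$ outside this cube, $|\mathcal{K}(u)|\le(T/\rho)^de^{-T/2}$. The set $F(\Theta)$ contains the cube, has volume
at most $\poly$, and has $|h|\le\poly$ on it. We substitute $u=F(\theta)$. For a suitable $T$ of order $L+\log B$, this gives
\begin{equation}
\Bigl|V(w)-\int_\Theta g(\theta)\,\mathcal{K}(F_w(\theta))\det\nabla F_w(\theta)\,d\theta\Bigr|\le\tfrac13\,2^{-L}.
\label{eq:kacrice}
\end{equation}

\emph{Step 3: quadrature.} If a function is holomorphic and bounded by $M$ inside the Bernstein ellipse with parameter
$\varrho>1$, the $n$-point Gauss--Legendre rule on $[-1,1]$ has error at most $8M\varrho^{-n}/(\varrho-1)$
\citep[Chapters~8 and~19]{trefethen2013}. The integrand of~\eqref{eq:kacrice} is holomorphic and at most
$\exp(\poly\cdot T)$ within distance $1/(2B)$ of $\Theta$. In each coordinate we may thus take $\varrho=1+1/\poly$. The
product rule with $n=\poly\cdot T$ nodes per coordinate has error at most $\frac13\,2^{-L}$. Its nodes do not depend on
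$w$, and its weights are positive with sum $(2R)^d$.

\emph{Step 4: separating $a$ from $b$.} Let $w=a+b$ with $a,b\in X_L$, and fix a node $\theta$. The integrand equals
$g(\theta)\Phi_b(\zeta)$, where
\[
\zeta=\Bigl(\sum_ia_i\nabla\ell_i(\theta),\ \sum_ia_i\nabla^2\ell_i(\theta)\Bigr),\qquad
\Phi_b(u,J)=\mathcal{K}\bigl(u+F_b(\theta)\bigr)\det\bigl(J+\nabla F_b(\theta)\bigr).
\]
The vector $\zeta$ has $d+d^2$ coordinates and norm at most $\poly$, and it depends only on $a$. The function $\Phi_b$ is
entire and at most $\exp(\poly\cdot T)$ on $\{t\zeta:|t|\le2\}$. By~\eqref{eq:taylor}, replacing it at all nodes by its
Taylor polynomial of degree $D=\poly\cdot T$ changes the quadrature by at most $\frac13\,2^{-L}$. The result is a sum of
at most $n^d(D+1)^{d+d^2}=(BL)^{O(1)}$ products of a function of $a$ and a function of $b$. This is (R1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
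We show that each utility is $(\kappa,C)$-regular with $\kappa=\poly(N,B)$ and a constant $C$.

\emph{Kernel regression.} The utility is a function of the sum of the vectors $w_i(k_i,k_iy_i)$. Let $w\ne0$ and let
$\hat y$ be its prediction. Multiplying each $w_i$ by $1+\xi_i$ changes the prediction by
\[
\frac{\sum_i\xi_iw_ik_i(y_i-\hat y)}{\sum_i(1+\xi_i)w_ik_i},
\]
which has modulus at most $2\rho/(1-\rho)$ if $\|\xi\|_\infty\le\rho$. For $w=0$ nothing changes. So
Proposition~\ref{prop:sums} applies with $\rho=1/(8B)$. Giving weight $\eta$ to the points outside a nonempty $S$ moves
the prediction by at most $2N2^B\eta$, and $\ell$ is $B2^B$-Lipschitz on $[-1,1]$. This gives (R2).

\emph{Ridge regression.} Here $\theta(w)=A^{-1}\sum_iw_iy_ix_i$ with $A=\lambda I+\sum_iw_ix_ix_i^\top$, a function of
$d^2+d$ sums. For complex weights with nonnegative real parts, $\operatorname{Re}(z^*Az)\ge\lambda\|z\|^2$ for all
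$z\in\mathbb{C}^d$, so $\|A^{-1}\|\le2^B$. Proposition~\ref{prop:sums} applies with $\rho=1/2$ and the bound
$2^{O(B+\log N)}$. The derivative $\partial\theta/\partial w_i=A^{-1}x_i(y_i-x_i^\top\theta)$ obeys a bound of the same
form, which gives (R2).

\emph{Logistic regression.} For $|\operatorname{Im}t|<1$ we have $\operatorname{Re}e^{\pm t}>0$. So $\ln(1+e^{-t})$ is
holomorphic there, with derivative of modulus at most $1$. Proposition~\ref{prop:convex} applies with $\max(B,N)$ in
place of $B$.
\end{proof}

\textbf{Least squares.} Let the data be integers of absolute value at most $2^B$. The product of the nonzero eigenvalues
of $G_S=\sum_{i\in S}x_ix_i^\top$ is a positive integer, so each of them is at least $\mu=(Nd4^B)^{-d}$. The vector
$c_S=\sum_{i\in S}y_ix_i$ lies in the range of $G_S$. The ridge solution and the minimum-norm solution therefore have
norms at most $\|c_S\|/\mu$ and differ by at most $\lambda\|c_S\|/\mu^2$. A rational penalty
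$\lambda=\eps\,2^{-O(B+\log N)}$ thus changes the utility of every subset by at most $\eps/4$. We apply item~2 with this
penalty and tolerance $\eps/2$, and answer the queries in exact rational arithmetic.

\begin{proof}[Proof of Proposition~\ref{prop:knn}]
Number the points in the given order, and write $a_{<e}$ for $a$ with the coordinates from $e$ on set to zero. For
$a,b\in\cM$, let $e$ be the first index at which the cumulative size of $a+b$ reaches $K$, or $e=N+1$ if there is none.
Let $j=\|a_{<e}\|_1$ and $j'=\min(a_e,K)$, with $j'=0$ if $e=N+1$. There are at most $(N+1)(K+1)^2$ triples $(e,j,j')$.

A pair $(a,b)$ has a given triple exactly when $a$ has these values $j$ and $j'$ at $e$, and $b$ satisfies
\[
j+\|b_{<e}\|_1<K\le j+\|b_{<e}\|_1+j'+b_e,
\]
where the second inequality is omitted for $e=N+1$. So the triples partition $\cM\times\cM$ into product sets. On one of
them, $V(a+b)=U(a_{<e}+b')$, where $b'$ is $b_{<e}$ together with $K-j-\|b_{<e}\|_1$ copies of point $e$, or $b'=b$ if
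$e=N+1$. The multiset $b'\in\cM$ depends only on $b$ and the triple. We use the factorization of $U$ on each product set,
extend it by zero, and concatenate. Only one block is nonzero for each pair, so the error remains $\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

All the bounds follow from one argument. Suppose that the class contains the zero utility and a family $\mathcal{F}$ with
two properties: every member has a Shapley value greater than $2\eps$, and for every allowed query, $0$ is a valid answer
for all members but at most one. Run the algorithm with all answers equal to $0$. With probability at least $2/3$, its
output is within $\eps$ of zero. Some member of $\mathcal{F}$ is ruled out by these answers with probability at most
$Q/|\mathcal{F}|$. On this member, with an oracle that answers $0$ whenever it may, the algorithm fails with probability at
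least $2/3-Q/|\mathcal{F}|$. Hence $Q\ge|\mathcal{F}|/3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} For a nonempty $T\subseteq[n]$ let
\[
V_T(w)=\frac1{n+1}\sum_{k=0}^n\cos\frac{2\pi k\,u_T(w)}{n+1},\qquad
u_T(w)=\sum_{i\in T}(1-w_i)+\sum_{i\in[n]\setminus T}w_i.
\]
By the addition formula for the cosine, the merge rank is at most $2(n+1)\le3N$, with no error. Moreover $|V_T|\le1$, and
$V_T$ is $2\pi$-Lipschitz in each weight. So $V_T$ is $(3N,1)$-regular. On a subset $S$, the number $u_T$ is the size of
the symmetric difference of $S\cap[n]$ and $T$. Hence $v(S)=1$ if $S\cap[n]=T$, and $v(S)=0$ otherwise. The points outside
$[n]$ are null players, and a point of $T$ has the value $c_n(|T|-1)\ge2^{1-n}/n>2\eps$. The family has $2^n-1$ members.

\emph{Parts 2 and 3.} For $T\subseteq[N]$ with $|T|=t$ let
\[
V_T(w)=\exp\Bigl(-2^N\sum_{i\notin T}w_i\Bigr)\prod_{i\in T}\sin\frac{\pi w_i}2 .
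\]
The merge rank is at most $2^t\le N$, with no error. Moreover $|V_T|\le1$, and $V_T$ is $2^N$-Lipschitz in each weight. So
$V_T$ is $(3N,1)$-regular. On subsets it is nonnegative, it vanishes unless $T\subseteq S$, and $v(T)=1$. A point of $T$
therefore has a value of at least $c_N(t-1)\ge N^{-t}>2\eps$.

If $w$ is a multiset whose support is not $T$, then $|V_T(w)|\le e^{-2^N}$, and $0$ is a valid answer at every precision
up to $2^N$. This proves part~2.

If $w$ is arbitrary and $|V_T(w)|>2^{-N/2}$, then $w_i>2^{-N/2-1}$ for $i\in T$, and $w_i<N2^{-N-1}\le2^{-N/2-1}$ for
$i\notin T$. So $w$ determines $T$, and $0$ is a valid answer for all other members. This proves part~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tt}]
For a nonempty $T\subseteq[N]$ let $V_T(w)=\prod_i\max\{0,\,1-2|w_i-(\one_T)_i|\}$. These utilities satisfy (R2), and at
most one of them is nonzero at any $w$. On subsets, $V_T$ is the indicator of $T$, so a point of $T$ has a value of at
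least $2^{1-N}/N>2\cdot4^{-N}$.
\end{proof}

\end{document}
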